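# On stochastic imitation dynamics in large lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study population games in which rewards depend on the global action frequencies, while players imitate their neighbors on a torus of dimension $d\ge2$ with $n$ nodes. For nondegenerate imitation rules and potential games with finitely many equilibria on each face of the simplex, we determine the exact exponential growth rate in $n$ of the largest mean time to the extinction of an action, and to absorption. The rate is given by least-cost paths along which one pair of actions is exchanged at a time. It does not depend on $d$, and for extinction it can be smaller than the fully mixed rate by an arbitrarily large factor. For arbitrary games, we prove that an interior Nash equilibrium can be metastable on the torus only if it is the unique maximizer of a weak ordinal potential. In a one-parameter family of three-action games with a global evolutionarily stable strategy, and for smooth pairwise comparison rules, we find the exact threshold at which metastability is lost on the torus. On the complete graph it is never lost. All rock–paper–scissors games in the family lie beyond the threshold.

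## I. Introduction

Imitation is among the least demanding ways of learning in a game: a player looks at a neighbor, compares two rewards, and may copy the neighbor's action. This mechanism cannot bring back an abandoned action, so a finite population ends in a pure configuration. A mixed equilibrium is at best a long transient. The basic questions are which mixed equilibria last, and for how long.

Deterministic imitation dynamics in potential games are well understood, both in fully mixed populations [2], [5] and on community networks [3]. For the stochastic model, Zino, Como, and Fagnani [1] considered potential games on the complete graph. They obtained exponential lower bounds on the absorption time and on the time spent near evolutionarily stable strategies (ESS). They observed similar behavior in simulations of a two-action game on a square lattice, and asked what happens beyond the complete graph. Large deviation principles are available for fully mixed game dynamics [6], and concentration results for networks with mixing properties [4]. On a lattice, however, the action frequencies satisfy no closed equation.

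This work answers both questions for the model of [1] on tori of dimension $d\ge 2$, with no weak-selection assumption. Theorem 1 gives the exact exponents of the extinction and absorption times, for potential games with finitely many equilibria and nondegenerate rules. Theorem 2 shows that some potential is necessary: a metastable interior equilibrium must maximize a function that never decreases under better replies. Theorem 3 gives a sharp threshold in a cyclic family of games. At the threshold, a global ESS lasts exponentially long on the complete graph and only $e^{o(n)}$ on the torus.

One mechanism is behind all three results. At an equilibrium, a lattice population can separate into large single-action domains with probability $e^{-o(n)}$. It can then open a long interface between any chosen pair of actions, while all other interfaces are short. Rare events thus select which pair of actions interacts. With two actions there is nothing to select, and the sequence of visited frequencies has the same law on every regular graph, as in the isothermal theorem [9]. This is why the simulations in [1] could not reveal the effect.

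Path costs of a similar form appear in [7], [8], where they come from a small-noise limit of best-response dynamics. Here the noise is fixed and the cost comes from the geometry. We also use the Markov chain estimates of Freidlin and Wentzell [11], and a version of the takeover property of the biased voter model [12], which we prove in the form needed.

Sections II and III introduce the games and the dynamics. Section IV computes the exponents. Section V treats games without a potential, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Population games and potentials

Let $\mathcal A=\{1,\dots,m\}$, $m\ge2$, be the set of actions. Let $\mathcal X$ be the simplex of probability vectors on $\mathcal A$, with relative interior $\mathcal X^\circ$, boundary $\partial\mathcal X$, and vertices $e_i$. A *configuration* $y$ assigns an action to each of $n$ players, and its *type* $x\in\mathcal X$ lists the action frequencies. A switch from $i$ to $j$ moves the type by $e_{ij}/n$, where $e_{ij}=e_j-e_i$. We write $\partial_{ij}$ for the derivative along $e_{ij}$ and $|\cdot|$ for the Euclidean norm.

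The rewards $r_i:\mathcal X\to\mathbb R$ are Lipschitz. An *interior equilibrium* is a Nash equilibrium in $\mathcal X^\circ$, that is, an interior type at which all rewards are equal. The game *restricted* to $\mathcal B\subseteq\mathcal A$ is the game played on the corresponding face.

We use two variants of the ordinal potentials of [10]. A Lipschitz function $\Phi$ is a *weak ordinal potential* if, for all $i,j$, we have $\partial_{ij}\Phi\ge0$ at almost every point where $r_j\ge r_i$. It is a *uniform ordinal potential* if, almost everywhere,

$$\partial_{ij}\Phi(x)=a_{ij}(x)\,\big(r_j(x)-r_i(x)\big),\tag{1}$$

with the $a_{ij}$ bounded above and below by positive constants. Potential games, including congestion games, satisfy (1) with $a_{ij}=1$, and so do all their restrictions.

## III. Stochastic imitation dynamics

The players are the nodes of a connected, undirected, $k$-regular graph. Each player wakes up at rate $1$ and contacts a uniformly chosen neighbor. An $i$-player who contacts a $j$-player adopts $j$ with probability $f_{ij}(x)$. As in [1], the functions $f_{ij}:\mathcal X\to(0,1)$ are Lipschitz and satisfy

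$$\operatorname{sgn}(f_{ij}-f_{ji})=\operatorname{sgn}(r_j-r_i).$$

Let $f_{\min}>0$ be their minimum. We denote the configuration by $Y(t)$, its type by $X(t)$, and the generator by $\mathcal L$. A link is *discordant* if its ends play different actions, and $w_{ij}$ is the number of links between $i$-players and $j$-players. Each such link produces a switch $i\to j$ at rate $f_{ij}/k$ and a switch $j\to i$ at rate $f_{ji}/k$.

*The torus* is the nearest-neighbor graph on $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$ fixed and $n=L^d\to\infty$. Some statements hold for every sequence of regular graphs with the following property:

**(B)** for every $\delta>0$, the least number of links leaving a set of between $\delta n$ and $(1-\delta)n$ nodes, divided by $k$, tends to infinity.

Complete graphs and regular expanders satisfy (B). So does the torus, by the isoperimetric inequality [13].

The *extinction time* $\sigma$ is the hitting time of $\partial\mathcal X$. The *absorption time* $\tau$ is the hitting time of the vertices. For an interior equilibrium $z$, let $T_\gamma(t)$ be the fraction of $[0,t]$ during which $|X-z|\le\gamma$. In line with [1], we call $z$ *metastable* if there is $C_0>0$ such that, whenever $X(0)\to z$, for every $\gamma>0$ there is $c_\gamma>0$ with

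$$\mathbb P\big[T_\gamma(e^{C_0n})\ge1-e^{-c_\gamma n}\big]\to1 .$$

Define

$$\ell_{ij}(x)=\log\frac{f_{ji}(x)}{f_{ij}(x)} .$$

This function is Lipschitz, and it is positive exactly where $r_j<r_i$. A *path* is a polygonal line in $\mathcal X$ made of finitely many segments $[x,x+se_{ij}]$ with $s>0$. The *cost* of such a segment is

$$\int_0^s[\ell_{ij}(x+te_{ij})]_+\,dt ,$$

and costs add along the path. Better replies are thus free. Let $V(x,x')$ be the infimum of the costs of paths from $x$ to $x'$, and let $V(x,\partial\mathcal X)$ be its minimum over $x'\in\partial\mathcal X$.

The function $V$ satisfies the triangle inequality and $V(x,x')\le C|x-x'|$, so it is Lipschitz. Here and below, $C$ and $c$ are positive constants independent of $n$. For $W=V(z,\cdot)$, we have $\partial_{ij}W\le[\ell_{ij}]_+$ almost everywhere. Exchanging $i$ and $j$ shows that

$$\partial_{ij}W\ \text{ lies between }0\text{ and }\ell_{ij}\quad\text{almost everywhere.}\tag{2}$$

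A path that starts in $\mathcal X^\circ$ can be moved into $\mathcal X^\circ$ by a slight contraction toward its starting point. This changes its cost and its endpoint arbitrarily little.

**Example 1.** Take the congestion game with $m=3$ and $r_i=-x_i$. Its potential is $\Phi=-|x|^2/2$ and its equilibrium is the barycenter $z$. Take the sigmoid rule of [3],

$$f_{ij}=\frac1{1+e^{-K_{ij}(r_j-r_i)}},\qquad K_{ij}=K_{ji}>0,$$

so that $\ell_{ij}=K_{ij}(r_i-r_j)$. Then

$$V(z,\partial\mathcal X)=\tfrac1{12}\min_{i\ne j}K_{ij}.$$

To see this, suppose that $K_{13}$ is the smallest. Every path to the boundary costs at least $K_{13}(\Phi(z)-\max_{\partial\mathcal X}\Phi)=K_{13}/12$. Conversely, alternate short moves $3\to1$ with free moves $1\to2$ that restore $x_1=x_2$. The cost tends to $K_{13}\int_0^{1/3}\frac32s\,ds=K_{13}/12$.

## IV. Long-run analysis

We first show that the torus can follow any path that starts at an equilibrium, paying only its cost. Call a configuration *$(x,\gamma)$-coarse* if its type is within $\gamma$ of $x$ and it has at most $\gamma n$ discordant links.

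In Lemmas 1–3 and Proposition 1, the graph is the torus and the game is arbitrary. Each statement holds for all large $n$, uniformly over the initial configurations described.

The first lemma says that small corrections of the type are cheap, however precise they must be.

**Lemma 1.** *Let $z\in\mathcal X^\circ$ and $\varepsilon>0$. There are $\delta_0,T>0$ such that the following holds for every $\delta>0$. If $|X(0)-z|\le\delta_0$, then with probability at least $e^{-\varepsilon n}$ the type comes within $\delta$ of $z$ by time $T$, and $\min_iX_i\ge\frac12\min_iz_i$ until then.*

The second says that actions with equal rewards can be separated in space at negligible cost.

**Lemma 2.** *Let $z\in\mathcal X^\circ$ and $\varepsilon,\gamma>0$. There are $\delta\in(0,\gamma)$ and $T$ with the following property. Suppose that $|X(0)-z|\le\delta/2$, and that at most $\delta^2n$ links join actions whose rewards at $z$ differ. Then with probability at least $e^{-\varepsilon n}$ the process reaches a $(z,\gamma)$-coarse configuration by time $T$, and $|X-z|<\delta$ until then.*

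The third says that a separated population can be steered.

**Lemma 3.** *Consider a path in $\mathcal X^\circ$ from $x$ to $x'$, with cost $J$ and smallest coordinate $\mu$. For all $\varepsilon,\gamma>0$ there are $\gamma',T>0$ with the following property. From any $(x,\gamma')$-coarse configuration, with probability at least $e^{-n(J+\varepsilon)}$ the process reaches an $(x',\gamma)$-coarse configuration by time $T$, and $\min_iX_i\ge\mu/2$ until then.*

**Proposition 1.** *Let $z$ be an interior equilibrium and $\varepsilon>0$. There is $\delta_0>0$ such that, for every path in $\mathcal X^\circ$ from $z$ to a point $x'$, with cost $J$ and smallest coordinate $\mu$, and for every $\gamma>0$, the following holds for some $T$. If $|X(0)-z|\le\delta_0$, then with probability at least $e^{-n(J+\varepsilon)}$ the type comes within $\gamma$ of $x'$ by time $T$, and $\min_iX_i\ge\mu/2$ until then.*

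*Proof.* Use each lemma with $\varepsilon/3$. Lemma 1 gives $\delta_0$. Lemma 3 gives $\gamma'$, which we may take below $\mu/2$. Lemma 2, with tolerance $\gamma'$, gives $\delta$; its condition on links is void at an equilibrium. Now apply Lemma 1 with target $\delta/2$, then Lemma 2, then Lemma 3, using the strong Markov property. ∎

The matching upper bounds come from exponential supermartingales.

**Lemma 4.** *Assume (B). Let $\Psi$ be Lipschitz on an open set $D\subseteq\mathcal X^\circ$, with $\partial_{ij}\Psi=t_{ij}(x)\ell_{ij}(x)$ almost everywhere, where $c\le t_{ij}\le1-c$. Let $K\subset D$ be compact. There are functions $\Psi_n\to\Psi$, uniformly near $K$, such that $F=e^{n\Psi_n(x)}$ satisfies, for large $n$,*

1. *$\mathcal LF\le CF$ when $x\in K$;*
2. *$\mathcal LF\le-F$ when $x$ lies in any fixed compact subset of $K$ that contains no equilibrium.*

**Lemma 5.** *On any connected regular graph, if $\min_iX_i(0)\le\delta<1$, then $\mathbb P[\sigma\le n^2]\ge e^{-C\delta n}$, where $C$ depends only on $f_{\min}$.*

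**Lemma 6.** *Let $K\subset\mathcal X^\circ$ be a closed ball whose center $z$ is its only equilibrium. Let $\Psi$ be continuous near $K$, zero at $z$, and positive elsewhere on $K$. Suppose that $\Psi_n\to\Psi$ uniformly near $K$ and that $F=e^{n\Psi_n(x)}$ satisfies both conclusions of Lemma 4. Then $z$ is metastable with $C_0=\frac12\min_{\partial K}\Psi$. Moreover, $\mathbb P[\sigma\ge e^{C_0n}]\to1$ whenever $X(0)\to z$.*

For the main theorem we assume:

- **A1:** $c|r_i-r_j|\le|f_{ij}-f_{ji}|\le C|r_i-r_j|$ on $\mathcal X$;
- **A2:** the game has a uniform ordinal potential $\Phi$ on $\mathcal X$;
- **A3:** there are finitely many interior equilibria $z_1,\dots,z_q$.

Assumption A1 is the nondegeneracy condition on the rule. It holds for the replicator and arctangent rules of [1], and for the rule of Example 1.

For $a,b\ge1$ put $V_{ab}=V(z_a,z_b)$ and $V_{a0}=V(z_a,\partial\mathcal X)$. Let $0\in\mathcal R\subseteq\{0,\dots,q\}$. An *$\mathcal R$-forest* consists of one arrow $a\to b$ out of each $a\notin\mathcal R$, with no cycles. Its cost is the sum of the $V_{ab}$ over its arrows. Let $\Lambda_0$ be the least cost of a $\{0\}$-forest, and $\Lambda_1$ the least cost of a $\{0,b\}$-forest over all $b\ge1$. Define

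$$\Gamma=\Lambda_0-\Lambda_1,$$

with $\Gamma=0$ if $q=0$. When $q=1$, this is simply $\Gamma=V(z_1,\partial\mathcal X)$.

**Theorem 1.** *Assume A1–A3. On the torus, in any dimension $d\ge2$:*

*i) the extinction time satisfies*

$$\lim_{n\to\infty}\frac1n\log\max_y\mathbb E_y[\sigma]=\Gamma;$$

*ii) if $q=1$ and $X(0)\to z_1$, then $\frac1n\log\sigma\to\Gamma$ in probability;*

*iii) if A2 and A3 hold for the game restricted to each $\mathcal B$ with $|\mathcal B|\ge2$, and $\Gamma_{\mathcal B}$ is the corresponding constant, then*

$$\lim_{n\to\infty}\frac1n\log\max_y\mathbb E_y[\tau]=\max_{\mathcal B}\Gamma_{\mathcal B}.$$

*In the setting of ii), the torus is extremal: on every sequence of graphs satisfying (B), we have $\mathbb P[\sigma\ge e^{n(\Gamma-\varepsilon)}]\to1$ for all $\varepsilon>0$.*

*Proof.* Fix a small $\varepsilon>0$. The constants in $O(\varepsilon)$ depend only on the game and the rule. For distinct $a,b\ge1$, choose a path in $\mathcal X^\circ$ from $z_a$ to $z_b$ of cost at most $V_{ab}+\varepsilon$. Put

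$$Z_0=\{x:\min_ix_i\le\delta\},\qquad Z_a=\{x:|x-z_a|\le\delta\}.$$

Take $\delta\le\varepsilon$ so small that these sets are disjoint, that $\delta$ is below the radii $\delta_0$ of Proposition 1, and that all coordinates along the chosen paths exceed $2\delta$.

Choose also a path from each $z_a$ to $\partial\mathcal X$ of cost at most $V_{a0}+\varepsilon$, and stop it when its smallest coordinate first equals $\delta/2$. Let $T$ serve in Proposition 1 for all these paths, with $\gamma=\delta/2$.

*An embedded chain.* Start from a configuration with type in $Z_a$, $a\ge1$. Draw an independent time $U$, uniform on $[0,T+1]$. One *step* lasts until the first time $t$ at which either $X(t)\in Z_0$, or $t\ge U$ and $X(t)\in Z_1\cup\dots\cup Z_q$. We claim that, for every $b\ne a$ and uniformly in the starting configuration,

$$\mathbb P[\text{the step ends in }Z_b]=e^{-n(V_{ab}+O(\varepsilon))}.\tag{3}$$

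For the lower bound, Proposition 1 brings the type into $Z_b$ by time $T$ with probability at least $e^{-n(V_{ab}+2\varepsilon)}$, avoiding $Z_0$ if $b\ge1$. With probability $e^{-1}$, nobody wakes up during the next $1/n$ time units. With probability $1/(n(T+1))$, the time $U$ falls in this window. The step then ends in $Z_b$.

For the upper bound, put $W=V(z_a,\cdot)$ and $\Psi=(1-2\varepsilon)W-\theta\Phi$. By A1 and (1), $-\partial_{ij}\Phi$ equals $\ell_{ij}$ times a factor bounded above and below by positive constants. By (2), for small $\theta>0$ the function $\Psi$ satisfies the hypothesis of Lemma 4, and $\Psi=W+O(\varepsilon)$. Apply the lemma with $K=\{\min_ix_i\ge\delta\}$. Given $U$, the process $e^{-C(t\wedge U)}F(X(t))$ is a supermartingale until the end of the step. It starts from $e^{nO(\varepsilon)}$. If the step ends in $Z_b$, the final value of $F$ is at least $e^{n(V_{ab}-O(\varepsilon))}$. Optional stopping proves (3).

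Outside the sets $Z_0,\dots,Z_q$, the inequality $t\le e^t-1$ gives $\mathcal L(n\Psi_n)\le\mathcal LF/F\le-1$. Their union is therefore reached from any configuration in mean time at most $Cn$. If $q=0$, the same holds with $W=0$. In particular, the mean duration of a step lies between $c/n$ and $Cn$.

*Proof of i).* We use the following result [11, Ch. 6, Lemma 3.4]. Suppose that the states of a Markov chain are divided into classes $0,\dots,q$. Suppose that, from each state in a class $a\ge1$, the probability of moving to class $b\ne a$ is within a factor $A$ of $p_{ab}>0$. Give each forest the weight $\prod p_{ab}$, the product being over its arrows. Then the mean number of steps from class $a$ to class $0$ is within a factor $A^{C(q)}$ of $\sum_{b\ge1}\pi_{ab}/\pi$. Here $\pi$ is the total weight of the $\{0\}$-forests, and $\pi_{ab}$ is that of the $\{0,b\}$-forests in which $a$ belongs to the tree rooted at $b$.

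Take $p_{ab}=e^{-nV_{ab}}$. Then $\pi$ is of order $e^{-n\Lambda_0}$, and $\max_a\sum_b\pi_{ab}$ is of order $e^{-n\Lambda_1}$. Hence the largest mean hitting time of $Z_0$ is

$$M=e^{n(\Gamma+O(\varepsilon))}.$$

This also holds for $q=0$, where $1/n\le M\le Cn$.

Clearly $\max_y\mathbb E_y[\sigma]\ge M$. By Markov's inequality and Lemma 5, $\mathbb P_y[\sigma\le2M+n^2]\ge\frac12e^{-C\delta n}$ for every $y$. Repeating the attempt gives $\mathbb E_y[\sigma]\le2e^{C\delta n}(2M+n^2)$. Letting $\varepsilon\to0$ proves i).

*Proof of ii) and of extremality.* The upper bound on $\sigma$ follows from i) and Markov's inequality. For the lower bound, note that the upper bound in (3) used only (B). If $\Gamma>0$, then with probability tending to $1$ the first $e^{n(\Gamma-O(\varepsilon))}$ steps avoid $Z_0$. Each of them lasts at least its own time $U$, and the law of large numbers gives the claim. If $\Gamma=0$, it suffices that $\sigma$ is at least the time of the first wake-up.

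*Proof of iii).* Starting from a configuration with support $\mathcal B$, the time $\tau$ is at least the extinction time of the game restricted to $\mathcal B$. Conversely, supports only shrink, so $\tau$ is a sum of at most $m-1$ such extinction times. Apply i) to each restricted game. ∎

**Example 2.** In Example 1, let $K_{12}=K_{23}=1$ and $K_{13}\le1$, and let $X(0)\to z$. On the torus, $\frac1n\log\sigma\to K_{13}/12$ in probability.

On the complete graph, $w_{ij}=n^2x_ix_j$. Write $\xi=x-z$ and $F=e^{n\theta|\xi|^2}$, with $0<\theta\le1$. For any rule, a Taylor expansion gives

$$\frac{\mathcal LF}F\le C+2n\theta\sum_{i<j}x_ix_j(f_{ij}-f_{ji})(\xi_j-\xi_i)+Cn\theta^2|\xi|^2,\tag{4}$$

with $C$ an absolute constant. Here every term of the sum is nonpositive. For $|\xi|\le1/6$, the pairs $\{1,2\}$ and $\{2,3\}$ alone contribute at most $-c|\xi|^2$. So Lemma 6 applies, with $\theta$ and $C_0>0$ independent of $K_{13}$. As $K_{13}\to0$, the fully mixed exponent stays above $C_0$, while the lattice exponent tends to zero.

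## V. Games without a potential

Proposition 1 makes no use of a potential. It therefore restricts the equilibria that can be metastable in any game.

**Theorem 2.** *Let $z$ be an interior equilibrium of an arbitrary game.*

*i) On the torus, for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and all $y$,*

$$\mathbb E_y\int_0^\infty\mathbf 1\{|X(t)-z|\le\delta\}\,dt\le e^{n(V(z,\partial\mathcal X)+\varepsilon)} .$$

*ii) If $z$ is metastable on the torus, then $V(z,x)>0$ for all $x\ne z$. In particular, $z$ is the unique maximizer of the weak ordinal potential $-V(z,\cdot)$.*

*iii) Conversely, assume A1. Let $z$ be an isolated equilibrium and a strict local maximizer of a uniform ordinal potential defined near $z$. Then $z$ is metastable on every sequence of graphs satisfying (B), including the torus.*

*Proof.* i) Apply Proposition 1 to a nearly optimal path, stopped close to $\partial\mathcal X$, and then apply Lemma 5. This gives $\delta<\min_iz_i$ and $T$ such that, whenever $|X(0)-z|\le\delta$,

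$$\mathbb P[\sigma\le T+n^2]\ge p:=e^{-n(V(z,\partial\mathcal X)+\varepsilon/2)}.$$

After time $\sigma$, the type never returns within $\delta$ of $z$. By the strong Markov property, the expected occupation time is at most $(T+n^2)/p$.

ii) Suppose that $z$ is metastable and that $V(z,x)=0$ for some $x\ne z$. Put $\gamma=|x-z|/3$. We may assume $c_\gamma\le C_0$. Set $\varepsilon=c_\gamma/4$, and choose a path in $\mathcal X^\circ$, of cost at most $\varepsilon$, from $z$ to a point at distance more than $2\gamma$. Let $\delta_0$ and $T$ be given by Proposition 1.

Start a *trial* of length $T+1$ whenever $|X-z|\le\delta_0$ and no trial is running. A trial succeeds if it contains $1/n$ time units at distance more than $\gamma$ from $z$. Given the past, this has probability at least $p=e^{-2\varepsilon n-1}$. Trials that never start are counted as successes.

Let $N=\lfloor e^{C_0n}/(3(T+1))\rfloor$. Since $Np\to\infty$, with probability tending to $1$ at least $Np/2$ of the first $N$ trials succeed. By metastability, $T_{\delta_0}(e^{C_0n})\ge1/2$ with probability tending to $1$, and then these $N$ trials are all completed by time $e^{C_0n}$. The time spent at distance more than $\gamma$ is then at least $Np/(2n)>e^{(C_0-c_\gamma)n}$, a contradiction. The last assertion follows from (2).

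iii) For small $\theta>0$, the function $\Psi=\theta(\Phi(z)-\Phi)$ satisfies the hypothesis of Lemma 4 near $z$. Apply Lemma 6 on a small ball. ∎

We now consider the three-action games

$$r_i(x)=-x_i+\kappa\,(x_{i+1}-x_{i-1}),\qquad\kappa\ge0,\tag{5}$$

with indices modulo $3$. Let $z$ be the barycenter and $\xi=x-z$. Since $\xi\cdot r(x)=-|\xi|^2$, the point $z$ is the only equilibrium and a global ESS for every $\kappa$. For $\kappa>1$, adding $1$ to all rewards gives rock–paper–scissors with gain $\kappa+1$ and loss $\kappa-1$. Up to scale, these are all the symmetric rock–paper–scissors games in which the gain exceeds the loss.

**Theorem 3.** *Consider the game (5) and a rule $f_{ij}=g(r_j-r_i)$, where $g:\mathbb R\to(0,1)$ is continuously differentiable with $g'>0$.*

*i) On the complete graph, $z$ is metastable for every $\kappa\ge0$.*

*ii) On the torus, $z$ is metastable if and only if $\kappa<1/3$. For $\kappa\ge1/3$, we have $V(x,\partial\mathcal X)=0$ for all $x$.*

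*iii) On the torus, for $\kappa=1/3$, we have $\max_y\mathbb E_y[\sigma]=e^{o(n)}$.*

*Proof.* i) We have $f_{ij}-f_{ji}=2g'(0)(r_j-r_i)+o(|\xi|)$ and

$$\sum_{i<j}(r_j-r_i)(\xi_j-\xi_i)=-3|\xi|^2 .$$

For small $\theta$, inequality (4) gives $\mathcal LF/F\le C-cn|\xi|^2$ near $z$. Apply Lemma 6.

ii) *The case $\kappa\ge1/3$.* A direct computation gives

$$r_{i+1}-r_i=\xi_i-\xi_{i+1}+3\kappa\,\xi_{i+2}.\tag{6}$$

Put $\nu=(1+3\kappa)/2\ge1$ and fix $\lambda>1$. We build an outward spiral in stages.

In one stage, only the actions $i$ and $i+1$ are exchanged, so $b=\xi_{i+2}\ne0$ is fixed. Write $\xi_i=-tb$. Then (6) equals $2b(\nu-t)$, so moving $t$ toward $\nu$ is free. We move $t$ to $\lambda$. The next stage exchanges $i+1$ and $i+2$. It has $b'=-\lambda b$ and starts from $t=(\lambda-1)/\lambda<1$.

A stage that starts from $t\le\lambda$ pays only for values of $t$ in $[\nu,\lambda]$, so it costs at most $Cb^2(\lambda-1)^2$. Since $|b|$ grows by the factor $\lambda$, the spiral meets $\partial\mathcal X$, where we stop it. Its total cost is at most

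$$\frac{C(\lambda-1)^2}{1-\lambda^{-2}},$$

and it is zero if $\lambda\le\nu$.

If $\nu>1$, take $\lambda=\nu$. If $\nu=1$, let $\lambda\downarrow1$. In both cases $\lambda\ge\nu$, so a first stage that starts from $t>\lambda$ is free. The spiral can thus begin at any $x\neq z$, and $V(x,\partial\mathcal X)=0$. By continuity, this also holds at $z$. Theorem 2 ii) shows that $z$ is not metastable.

*The case $\kappa<1/3$.* We construct a uniform ordinal potential. The projection of $-r(x)$ on the plane $\sum_i\xi_i=0$ is a fixed positive multiple of $\xi$, rotated by the angle $\omega=\arctan(\sqrt3\kappa)<\pi/6$. Choose polar coordinates $(\rho,\varphi)$ for $\xi$ in which this rotation is by $+\omega$, and in which the directions orthogonal to the vectors $e_{ij}$ are $\omega+l\pi/3$, $l\in\mathbb Z$.

Consider increasing bi-Lipschitz maps $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$, $\chi(\varphi)\le\varphi$, and $\chi(\varphi+\pi/3)=\chi(\varphi)+\pi/3$. Put

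$$\psi(\varphi)=\int_0^\varphi\tan\big(\omega+\chi(t)-t\big)\,dt .$$

The argument of the tangent lies in $[\omega-\pi/3,\omega]$. For the identity map, $\psi(\pi/3)\ge0$. As $\chi$ tends to zero on $(0,\pi/3)$,

$$\psi(\pi/3)\to\log\frac{\cos(\pi/3-\omega)}{\cos\omega}<0 .$$

Some convex combination of two such maps therefore has $\psi(\pi/3)=0$, which makes $\psi$ periodic.

Let $\Phi=-\rho^2e^{2\psi(\varphi)}$. Then $-\nabla\Phi$ has length comparable to $\rho$ and direction $\varphi+\arctan\psi'(\varphi)=\omega+\chi(\varphi)$. If $e_{ij}$ is orthogonal to the direction $\omega+l\pi/3$, then $\partial_{ij}\Phi/(r_j-r_i)$ is comparable to

$$\frac{\sin(\chi(\varphi)-l\pi/3)}{\sin(\varphi-l\pi/3)} .$$

This ratio is bounded above and below by positive constants, because $\chi$ is bi-Lipschitz and fixes the multiples of $\pi/3$. So (1) holds, and Theorem 2 iii) applies.

iii) Describe a configuration by the pair $(x,\bar w)\in\mathcal X\times[0,d]^3$, where $\bar w_{ij}=w_{ij}/n$. Let $\mathcal I$ be the compact set of pairs for which either $x\in\partial\mathcal X$, or $\bar w_{ij}(r_i(x)-r_j(x))=0$ for all $i,j$.

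Fix $\varepsilon>0$. Every point of $\mathcal I$ has a neighborhood from which $\mathbb P[\sigma\le T+n^2]\ge e^{-\varepsilon n}$, for some $T$ and all large $n$. For $x\in\partial\mathcal X$, this is Lemma 5. For interior $x$, apply Lemmas 2, 3, and 5 in turn, using $V(x,\partial\mathcal X)=0$. By compactness, one $T$ works on an open set $O\supset\mathcal I$.

It remains to find $T'$ such that, for large $n$ and from any configuration, $O$ is entered by time $T'$ with probability at least $1/2$. Indeed, this gives $\mathbb E_y[\sigma]\le2e^{\varepsilon n}(T'+T+n^2)$.

Suppose that no such $T'$ exists. The process $(X,\bar w)$ makes jumps of size $O(1/n)$ at rate at most $n$. It is therefore tight on bounded time intervals, its limit trajectories are uniformly Lipschitz, and the martingale part of $X$ vanishes. Let $n\to\infty$ and then $T'\to\infty$, using the Arzelà–Ascoli theorem. We obtain a Lipschitz trajectory on $[0,\infty)$ that avoids $O$. Since (6) now equals $-2\xi_{i+1}$, this trajectory solves

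$$\dot\xi=\sum_i\alpha_i(t)\,\xi_{i+1}\,(e_i-e_{i+1}),\qquad c\,\bar w_{i,i+1}\le\alpha_i\le C\,\bar w_{i,i+1}.$$

This is the forward equation of a three-state Markov chain with jumps $i+1\to i$ at rate $\alpha_i(t)$. Hence $\|\xi\|_1$ is nonincreasing. Passing to a limit of time shifts, we may assume that it is constant. Since the trajectory avoids $O$, both $\xi$ and $\bar w$ stay away from zero.

Suppose that two entries of $\bar w$ are positive at some time. Over a short interval, one state of the chain is then reachable from all three, so the transition matrix has a positive column. Such a matrix strictly contracts the $1$-norm of zero-sum vectors, a contradiction. By continuity, the same single entry $\bar w_{i,i+1}$ is therefore positive at all times. Then $\xi_{i+1}\to0$, so $r_{i+1}-r_i\to0$ and the trajectory approaches $\mathcal I$. This is again a contradiction. ∎

## VI. Conclusion

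On tori of dimension at least two, exponential time scales are governed by the cheapest sequence of exchanges between pairs of actions. Under A1–A3 this gives the exact extinction exponent, and under the same assumptions on each face it gives the absorption exponent. For general games, it shows that metastability of an interior equilibrium requires a weak ordinal potential, and that evolutionary stability does not suffice.

Two questions remain open. For $\kappa>1/3$, Theorems 2 and 3 bound the time spent near the ESS, but they do not exclude long-lived oscillations away from it. Also, on sparse expanders we have only the lower bound of Theorem 1, because large domains with short boundaries do not exist there.

## Appendix

We identify the nodes of the torus with $\{0,\dots,L-1\}^d$. For a power of two $S$, the *$S$-boxes* are the cubes $v+\{0,\dots,S-1\}^d$, with $v\in S\mathbb Z^d$, that lie in this set. They cover all but $o(n)$ nodes. Let $N_\rho$ be the set of nodes whose coordinates are all multiples of $\rho$.

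We will use the function

$$H_{ij}(x,p)=f_{ij}(x)(e^p-1)+f_{ji}(x)(e^{-p}-1),$$

which can also be written as

$$H_{ij}=f_{ij}(e^p-1)(1-e^{\ell_{ij}-p})=2\sqrt{f_{ij}f_{ji}}\,\Big[\cosh\Big(p-\frac{\ell_{ij}}2\Big)-\cosh\frac{\ell_{ij}}2\Big].\tag{7}$$

### A. Two auxiliary lemmas

**Lemma 7.** *Let $R\le S$ be powers of two, and let $s\in(0,1]$. Let $B$ be a union of $S$-boxes with $|B|\le sn$, and let $j$ be an action in use. For large $n$, there is a deterministic time $t\le C$ such that, with probability at least*

$$\exp\Big(-Cn\Big[\frac sR\log\frac{2R}s+\frac{\log 2S}S\Big]\Big),$$

*all nodes of $B\cap N_R$ play $j$ at time $t$, all switches up to time $t$ are to $j$, and at most $Cn/S$ of them occur outside $B$. The constant $C$ depends only on $d$ and $f_{\min}$.*

*Proof.* A *round* with budget $M\in[1,n]$ lasts $M/n$ time units. In it, at most $M$ prescribed nodes each wake up once and copy a prescribed neighbor who plays $j$, and nobody else wakes up. Its probability is at least

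$$e^{-M}\Big(\frac{f_{\min}M}{2dn}\Big)^M\ge\exp\Big(-CM\log\frac{2n}M\Big).$$

First carry $j$ to the origin, in at most $dL$ rounds of budget $1$.

Next, let $\rho$ decrease through the powers of two, from the largest one below $L$ down to $S$. Rounding coordinates down joins each node of $N_\rho$ to a node of $N_{2\rho}$ by at most $d\rho$ links. Carry $j$ along all these routes simultaneously, in $d\rho$ rounds with budget $|N_\rho|\in[n\rho^{-d},2^dn\rho^{-d}]$.

Finally, do the same for $\rho=S/2,\dots,R$, but only inside $B$, with budget $sn\rho^{-d}$. These routes stay in their boxes.

Minus the logarithm of the total probability is at most

$$CL\log n+Cn\sum_{\rho\ge S}\rho^{1-d}\log2\rho+Csn\sum_{\rho\ge R}\rho^{1-d}\log\frac{2\rho}s ,$$

where the sums run over powers of two. Since $d\ge2$, this gives the stated bound. The budgets of the first two phases add up to at most $Cn/S$, and all budgets add up to at most $Cn$. ∎

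**Lemma 8.** *Let $a>b>0$ and $\eta\in(0,1)$, and let $R$ be a power of two. Consider the following process on the cube $Q=\{0,\dots,S-1\}^d$. Across each link between a full node and an empty node, the empty one fills at rate $a$ and the full one empties at rate $b$. Suppose that $Q\cap R\mathbb Z^d$ is initially full. There is $T$ such that, for all sufficiently large powers of two $S$, the expected fraction of empty nodes at time $T$ is at most $\eta$.*

*Proof.* Let $w(t)$ be the number of discordant links. The expected number of full nodes has derivative $(a-b)\mathbb E[w(t)]$. It is therefore nondecreasing, and some $t\le T$ satisfies

$$\mathbb E[w(t)]\le\frac{|Q|}{(a-b)T}.$$

Fix $\theta>0$ with $be^{2\theta}<a$, and take $\lambda<1$ with $a\lambda\ge be^{2\theta}$. For $v\in Q$, give each node $u$ the weight $\theta\lambda^{\operatorname{dist}(u,v)}$. Let $M_v$ be the total weight of the full nodes.

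If the full end of a discordant link has weight $\phi\le\theta$, then the empty end has weight at least $\lambda\phi$. The link contributes to the relative drift of $e^{-M_v}$ at most

$$a(e^{-\lambda\phi}-1)+b(e^\phi-1)\le\phi\,(be^\theta-a\lambda e^{-\theta})\le0 .$$

So $e^{-M_v}$ is a supermartingale. A single row of initially full nodes gives

$$M_v(0)\ge\theta\sum_{0\le l<S/(2R)}\lambda^{(d+l)R}.$$

Fix $\lambda$ so close to $1$ that this exceeds $1+\log(2/\eta)$ for all large $S$. Then $\mathbb P[M_v(t)\le1]\le\eta/2$.

Choose $\rho$, independent of $S$, such that the nodes farther than $\rho$ from $v$ have total weight at most $1$. If $v$ is empty and $M_v>1$, then a discordant link lies within distance $\rho$ of $v$. The expected fraction of empty nodes at time $t$, and hence at time $T$, is thus at most

$$\frac\eta2+\frac{(2\rho+1)^d}{(a-b)T}.$$

This is at most $\eta$ for large $T$. ∎

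### B. Proof of Lemma 1

Let $x=X(0)$ and $\delta_0\le\frac14\min_iz_i$. For each $i$, consider the $S$-boxes in which the frequency of $i$ is at least $z_i/4$. Together they contain at least $(z_i/2-o(1))n$ players of $i$. Select such boxes until they contain $\delta_0n$ players of $i$. Let $B$ be the union of the boxes selected for all actions. Then $|B|\le sn$, where $s=C\delta_0$ and $C$ depends only on $z$.

Let $b_in$ be the number of $i$-players in $B$. Since $b_i\ge\delta_0\ge|z_i-x_i|$, we can divide $B$ into unions of boxes $B_1,\dots,B_m$ with

$$|B_i|=(b_i+z_i-x_i)n+o(n).$$

For $i=1,\dots,m$ in turn, apply Lemma 7 with $R=1$ to the set $B_i$ and the action $i$.

At most $(s+C/S)n$ nodes switch. For small $\delta_0$ and large $S$, every frequency therefore stays above $\frac12\min_iz_i$, and in particular every action remains in use. The final type is within $C/S$ of $z$. The probability is at least

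$$\exp\Big(-Cn\Big[s\log\frac2s+\frac{\log2S}S\Big]\Big).$$

Choose $\delta_0$ in terms of $z$ and $\varepsilon$, and then $S$ in terms of $z$, $\varepsilon$, and $\delta$. ∎

### C. Proof of Lemma 2

Let $h(v)=\frac2L\min\{v_1,L-v_1\}\in[0,1]$. The values of $h$ at neighboring nodes differ by at most $2/L$. An interval of length $\rho$ contains the values of at most $(\rho+2/L)n$ nodes. Put $\alpha=\varepsilon/(3m)$ and $M=4\alpha m/\delta^2$. Regarding actions as integers, define

$$F(y)=\exp\Big(\alpha\sum_vh(v)\,y_v-Mn|x-z|^2\Big).$$

Call a link *unbalanced* if it joins actions whose rewards at $z$ differ. Kill the process, setting $F=0$, at the first switch across an unbalanced link. Until then, the set of unbalanced links does not change. Let $\mathcal L'$ be the generator of the killed process.

We bound $2d\,\mathcal L'F/F$ from below when $|x-z|<\delta$ and more than $\gamma n$ links are discordant. Each unbalanced link contributes at least $-2$. Any other discordant link $\{u,v\}$, with $y_u=i<j=y_v$, contributes $H_{ij}(x,p)+o(1)$, uniformly, where

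$$p=\alpha(j-i)h(u)-2M(x-z)\cdot e_{ij}.$$

For such a link $\ell_{ij}(z)=0$, so $|\ell_{ij}(x)|\le C\delta$.

Given $i$, $j$, and $x$, the condition $|p|<\beta$ confines $h(u)$ to an interval of length $2\beta/\alpha$. Fix $\beta>0$, independently of $\delta$, so that at most $\gamma n/4$ links satisfy this condition. If $\delta^2\le\gamma/4$, then at least $\gamma n/2$ of the discordant links that are not unbalanced have $|p|\ge\beta$.

By (7), $H_{ij}\ge-C\delta^2$ for every $p$. Also, $H_{ij}\ge c\beta^2$ when $|p|\ge\beta$ and $\delta$ is small. For small $\delta$ and large $n$, we obtain $\mathcal L'F\ge c'nF$ with some $c'>0$.

Let $\zeta$ be the first time at which the process is killed, or $|X-z|\ge\delta$, or at most $\gamma n$ links are discordant. Then $e^{-c'n(t\wedge\zeta)}F(Y(t\wedge\zeta))$ is a submartingale. We have $F\le e^{\alpha mn}$ everywhere, $F\ge e^{-\alpha mn}$ at the start, and $F\le e^{-3\alpha mn}$ when $|x-z|\ge\delta$.

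Take $T=4\alpha m/c'$, and let $P$ be the probability of the event in the lemma. The submartingale inequality at time $T$ gives

$$e^{-\alpha mn}\le Pe^{\alpha mn}+2e^{-3\alpha mn}.$$

Hence $P\ge e^{-3\alpha mn}=e^{-\varepsilon n}$ for large $n$. ∎

### D. Proof of Lemma 3

We first treat one segment $x'=x+se_{ij}$ in $\mathcal X^\circ$. We claim that an $(x',\gamma)$-coarse configuration is reached in bounded time, with $|X-x|\le4s$ throughout, with probability at least

$$\exp\big(-ns([\ell_{ij}(x)]_++Cs)\big).\tag{8}$$

In this proof, $C$ depends only on $d$ and the rule.

Put

$$a=\max\{f_{ij}(x),f_{ji}(x)\}+s,\qquad b=\min\{f_{ij}(x),f_{ji}(x)\}.$$

Choose the remaining constants in the following order:

1. $\eta$, small compared with $\gamma$;
2. a power of two $R$ with $R^{-1}\log(2R/s)\le s$;
3. $T$ from Lemma 8, with rates $a/(2d)$ and $b/(2d)$;
4. a large power of two $S$;
5. a small $\gamma'\le s$.

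*Seeding.* At most $\gamma'n$ boxes contain a discordant link. Since $x_i>s$, for small $\gamma'$ there are $\lfloor sn/S^d\rfloor$ boxes made entirely of $i$-players. Let $B$ be their union, and apply Lemma 7 with the action $j$. This succeeds with probability at least $e^{-Cs^2n}$. Afterwards, every node of $B$ plays $i$ or $j$, and every node of $B\cap N_R$ plays $j$.

*Growth.* Call a link *active* if both its ends lie in the same box of $B$. Let $\mathbb Q$ be the law, over the next $T$ time units, of the process in which only active links operate. Across each discordant active link, the switch $i\to j$ has rate $a/(2d)$ and the switch $j\to i$ has rate $b/(2d)$.

Under $\mathbb Q$, at most $2sn$ nodes differ from the original configuration, so $|X-x|\le4s$. At all times, at most $(\gamma'+C/S)n$ inactive links are discordant.

Let $E$ be the event that only active links are used and that, at time $T$, at most $2\eta n$ nodes of $B$ play $i$. The boxes are independent under $\mathbb Q$, so Lemma 8 and Chebyshev's inequality give $\mathbb Q[E]\to1$. On $E$, the final configuration is $(x',C(\eta+\gamma'+1/S))$-coarse, and hence $(x',\gamma)$-coarse.

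*Entropy.* Let $D(a,f)=a\log(a/f)-a+f$, which is at most $(a-f)^2/f$. Let $w(t)$ count the discordant active links. The relative entropy formula for jump processes gives

$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le\mathbb E_{\mathbb Q}\int_0^T\frac{w(t)}{2d}\Big[D(a,f_{ij}(X))+D(b,f_{ji}(X))\Big]dt+T\Big(\gamma'+\frac CS\Big)n .$$

The last term accounts for the inactive links. It is at most $s^2n$, because $S$ and $\gamma'$ were chosen after $T$.

If $\ell_{ij}(x)\le0$, the bracket is at most $Cs^2$. Otherwise, rewrite it as

$$(a-b)\,\ell_{ij}(X)+D(a,f_{ji}(X))+D(b,f_{ij}(X)),$$

where the last two terms are at most $Cs^2$. Since $a-b\ge s$, in both cases the bracket is at most $(a-b)([\ell_{ij}(x)]_++Cs)$.

The quantity $\frac{a-b}{2d}\,\mathbb E_{\mathbb Q}\int_0^Tw(t)\,dt$ is the expected gain in the number of $j$-players, so it is at most $|B|\le sn$. Therefore

$$\operatorname{KL}(\mathbb Q\|\mathbb P)\le ns([\ell_{ij}(x)]_++Cs).$$

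The entropy inequality

$$\mathbb Q[E]\log\frac1{\mathbb P[E]}\le\operatorname{KL}(\mathbb Q\|\mathbb P)+\log2$$

now proves (8).

For a general path, cut it into segments with $s\le s_0\le\mu/8$. Since the $\ell_{ij}$ are Lipschitz, the exponents in (8) add up to at most $n(J+\varepsilon)$ when $s_0$ is small. Choose the tolerances backward from the last segment, and apply the Markov property. ∎

### E. Proof of Lemma 4

Let $\Psi_n$ be the convolution of $\Psi$, in the affine hull of $\mathcal X$, with a standard mollifier of radius $\rho=n^{-1/2}$. Fix $x\in K$ and a pair $i,j$, and write $\ell=\ell_{ij}(x)$. Then

$$p:=\partial_{ij}\Psi_n(x)=\bar t\,\ell+O(\rho),\qquad c\le\bar t\le1-c .$$

Differentiating the mollifier gives $|\partial_{ij}^2\Psi_n|\le C(|\ell|+\rho)/\rho$ within distance $2/n$ of $x$. Hence

$$n\big(\Psi_n(x\pm e_{ij}/n)-\Psi_n(x)\big)=\pm p+O(\rho|\ell|+\rho^2).$$

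By (7), $H_{ij}(x,\bar t\ell)\le-c\ell^2$. Also, $\partial_pH_{ij}=O(|\ell|+|p|)$. Each link between an $i$-player and a $j$-player thus contributes to $k\,\mathcal LF/F$ at most

$$-c\ell^2+C(\rho|\ell|+\rho^2)\le-\frac c2\ell^2+\frac{C'}n .$$

There are $nk/2$ links, so

$$\frac{\mathcal LF}F\le C-\frac ck\sum_{i<j}w_{ij}\,\ell_{ij}(x)^2.\tag{9}$$

This proves the first claim.

On a compact subset of $K$ without equilibria, $\max_ir_i-\min_ir_i$ is bounded away from zero. At each of its points, the actions therefore split into two nonempty groups whose rewards are separated by a fixed gap. By continuity and compactness, $|\ell_{ij}|$ is bounded away from zero for $i$ and $j$ in different groups. Each group is played by at least a fixed fraction of the population. By (B), the right-hand side of (9) tends to $-\infty$ uniformly. ∎

### F. Proof of Lemma 5

Let $X_i(0)\le\delta$. While $0<X_i<1$, some number $w\ge1$ of links join $i$-players to other players. Action $i$ loses a player at rate at least $f_{\min}w/k\ge f_{\min}/n$, and gains one at rate at most $w/k$. So, with probability at least $\frac12f_{\min}(1-e^{-f_{\min}})$, the next change of $X_i$ is a loss and occurs within time $n$. At most $\delta n$ consecutive events of this kind eliminate action $i$. ∎

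### G. Proof of Lemma 6

For $\gamma>0$ at most the radius of $K$, put

$$\psi_\gamma=\min\{\Psi(x):x\in K,\ |x-z|\ge\gamma\}\in(0,2C_0],\qquad\eta=\psi_\gamma/4 .$$

Use $\mathcal LF\le CF$ on a small ball around $z$ where $\Psi\le\eta/2$, and $\mathcal LF\le-F$ on the rest of $K$. For large $n$, this gives $\mathcal LF\le-F+e^{\eta n}$ on $K$.

Let $\zeta$ be the exit time from $K$, and let $t=e^{C_0n}$. If $X(0)\to z$, Dynkin's formula yields

$$\mathbb E\big[F(X(t\wedge\zeta))\big]+\mathbb E\int_0^{t\wedge\zeta}F(X(u))\,du\le2te^{\eta n}.$$

At time $\zeta$ we have $F\ge e^{(2C_0-o(1))n}$, so $\mathbb P[\zeta\le t]\to0$. This proves the bound on $\sigma$.

Moreover, the expected time spent before $t\wedge\zeta$ at distance more than $\gamma$ from $z$ is at most $2te^{(\eta-\psi_\gamma+o(1))n}$. Markov's inequality gives metastability with $c_\gamma=\psi_\gamma/2$. ∎
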